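# Locating Quantum Hidden Nodes: A Pairwise Normal Form for Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm of Sepehr and Materassi recovers the number and location of the hidden nodes of a causal diagram that is assumed to be a minimal polytree. If hidden nodes are classical variables with unrestricted ranges, no experiment can confirm that one of them has a hidden parent, because every such node can be eliminated. This article studies what can be confirmed when hidden nodes may be quantum systems. Visible nodes remain classical and open to intervention, and networks are compared up to arbitrarily small error. We prove that every acyclic network is then equivalent to one with two hidden layers, in which each node of the second layer has exactly two children. This normal form is computed in polynomial time from the common hidden ancestors of pairs of visible nodes. It is a complete invariant for networks satisfying a witness condition, which all minimal latent polytrees satisfy. Consequently, a minimal latent polytree has the fewest hidden nodes among all networks that have the same classical reduction and reproduce its quantum statistics. The main step also answers a question of Centeno and Wolfe, up to arbitrarily small error, in the direction opposite to their conjecture.

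## 1 Introduction

Ancestral graphs summarize the independence relations among measured variables without saying how the unmeasured ones are arranged [2]. Sepehr and Materassi [1] ask for the arrangement itself, and recover it when the diagram is a polytree satisfying certain degree conditions. Their output can contain hidden nodes with hidden parents, which we call inner nodes. One would like the data, rather than the polytree assumption, to establish that these nodes exist. For unrestricted classical variables this is impossible. Evans' exogenization removes every inner node without changing the model [3], even when visible nodes can be intervened on [4].

Exogenization works by copying hidden values, and it fails if hidden nodes may carry quantum states. In that setting $d$-separation is still sound [5], so the algorithm of [1] still applies under faithfulness, but inner nodes can now have observable effects. Examples were given in [6] and [7]. Centeno and Wolfe [7] ask how to list the distinct quantum networks with a given classical reduction, and whether composing inner nodes in sequence adds anything. Their central open question is whether one inner node with three children can be distinguished from three inner nodes with two children each. They conjecture that it can. Dolev [8] removes all intermediate nodes from a circuit when its entry points hold quantum systems and share unlimited entanglement. That result does not apply here, since the sources of a causal network are independent and its visible nodes are classical.

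This article answers these questions when networks are compared up to arbitrarily small error. We show that an inner node can always be replaced by nodes with two children each, and we derive a two-layer normal form for all networks. Under a witness condition, networks with different normal forms are separated by an experiment involving at most four visible nodes, one of which has a binary measurement setting. Applied to a minimal latent polytree, these experiments force a separate counterpart of each inner node in every network with the same classical reduction.

Several ingredients come from earlier work:

- Task 1 adapts port-based teleportation [9, 10] and the gate removal of [8].
- The use of a code to deliver a qubit through pairwise decisions comes from summoning [11, 12]. The code we use is Shor's [13].
- Routing a qubit by conditionally disclosing its key comes from [14].
- Lemmas 18 and 19 draw on additive randomized encodings and their amplification by secret sharing [15, 16].
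- The test in Task 4 is that of [7], which we analyze in arbitrary networks using monogamy and inflation [17, 18].

The main new steps are Theorems 11 and 12.

## 2 Preliminaries, Assumptions and Problem Definition

We allow an experimenter to choose a measurement setting at each visible node, to record the outcome, and to pass a value of her choice to the children of the node. It is therefore convenient to split each visible node in two.

**Definition 1** (Network). *A network is a finite directed acyclic graph with visible and hidden nodes, in which every visible node has been split into an* output*, keeping the incoming edges, and an* input*, keeping the outgoing edges. The* reach *$D(u)$ of a node $u$ is the set of outputs descending from it. A hidden node is* inner *if it has a hidden parent, and a* source *otherwise. Sources and inputs are called* origins*.*

The sources are the roots of the hidden clusters of [1]. We say that $u$ is *above* $v$, and $v$ is *below* $u$, if $u=v$ or $u$ is an ancestor of $v$. We say that $u$ reaches a set $S$ if $S\subseteq D(u)$. A hidden node reaching one output can be merged into that output, and one reaching none can be deleted. We thus assume that every hidden node reaches at least two outputs.

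**Definition 2** (Behavior). *In a realization of a network, edges leaving inputs carry their classical values, and edges leaving hidden nodes carry finite-dimensional quantum systems. Each hidden node applies a channel, which may depend on its input parents. Each output performs a measurement, which may depend on its input parents and on its setting. All alphabets are finite. The* behavior *of the realization is the law of the outcomes given the inputs and settings.*

**Definition 3** (Dominance and equivalence). *For networks with the same inputs and outputs, $G\preceq G'$ means that every behavior of $G$ is a limit of behaviors of $G'$. The networks are* equivalent *if $G\preceq G'$ and $G'\preceq G$.*

**Definition 4** (Flat representation). *The flat representation of a network is obtained by deleting its inner nodes and joining each origin to every output that it reached.*

The flat representation is the classical reduction mentioned above. With classical hidden nodes, it has the same behaviors as the original network [3].

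**Definition 5** (Block). *For a set $S$ of outputs, an $S$-block is a connected component, ignoring directions, of the subgraph induced by the hidden nodes that reach $S$. An input is* attached *to a block if it has a child in it. The* origins of a block *are its sources and its attached inputs.*

A block contains all hidden ancestors of its nodes. Inputs do not connect blocks.

**Definition 6** (Witnessed network). *Let $r$ be a source and $p\subseteq D(r)$ a pair of outputs. An output $z\in D(r)$ is a* witness *for $(r,p)$ if every origin reaching $p\cup\{z\}$ is $r$ or a parent of $r$. A network is* witnessed *if every such $(r,p)$ has a witness.*

This property depends only on the flat representation. It holds, for example, if each source has a visible child with no other parent.

**Definition 7** (Minimal latent polytree [1]). *A polytree with hidden nodes is minimal if each hidden node has at least two children, does not have a hidden node as its only parent, and either has degree at least three or has two children that both have another parent.*

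**Problem Formulation.** Decide from the graphs when two networks are equivalent, and hence which features of their hidden nodes can be established by experiment.

**Remark 8.** *The passively observed distribution is obtained from a behavior by setting each input equal to the corresponding outcome. Hence every dominance relation proved below also holds for observational data. Our separations use settings and control of inputs.*

## 3 An Algorithm to Reduce Networks with Quantum Hidden Nodes

The following algorithm computes connected components once for each pair of outputs, so it runs in polynomial time.

---
**Algorithm 1** Pairwise Projection Algorithm

**Input** a network $G$

**Output** its pairwise projection $G^\sharp$

1. Keep the inputs, outputs and sources of $G$, with no edges.
2. Join each origin $j$ to every output in $D(j)$.
3. For each pair $p$ of outputs and each $p$-block $K$ of $G$, add a hidden node $h_{p,K}$. Its parents are the origins of $K$ and its children are the two members of $p$.

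---

**Theorem 9.** *Let $G$ and $G'$ be networks with the same inputs and outputs, and write $D'$ for reach in $G'$.*

*(a) $G$ is equivalent to $G^\sharp$.*

*(b) Suppose that $D(x)\subseteq D'(x)$ for every input $x$. Suppose also that a map $f$ from sources of $G$ to sources of $G'$ satisfies $D(r)\subseteq D'(f(r))$ and, fixing inputs, sends the origins of each $p$-block of $G$ into the origins of one $p$-block of $G'$, for every pair $p$. Then $G\preceq G'$.*

*(c) If $G$ and $G'$ are witnessed, they are equivalent if and only if their pairwise projections coincide up to renaming hidden nodes.*

For example, take four outputs and one source for each triple of them. Every network with this flat representation is witnessed. Each pair of outputs is reached by two sources, which either share a block or do not. There are therefore exactly $2^6$ equivalence classes, however many hidden layers are allowed. These are the 64 tetrahedron networks of [7], separated here with the help of settings.

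We divide the proof and its application into five tasks:

1. Distribute a hidden node over a connected group of hidden nodes;
2. Reduce a hidden mechanism to the routing of qubits;
3. Replace an inner node by nodes with two children;
4. Test whether two origins share a block;
5. Locate the hidden nodes of a polytree.

The proofs are in the Supplementary Material. A class of protocols *approximates* a channel if it contains protocols arbitrarily close to that channel in diamond norm.

### 3.1 Task 1: Distribute a hidden node over a connected group of hidden nodes

Adjacent hidden nodes can share entanglement. A connected group can use it to act as a single node, provided that all its members reach the relevant outputs.

**Theorem 10.** *Suppose that $D(x)\subseteq D'(x)$ for all inputs, and let $f$ map sources of $G$ to sources of $G'$. Suppose that for every hidden node $h$ of $G$ there is a $D(h)$-block $K_h$ of $G'$ that contains $f(r)$ for every source $r$ above $h$, and to which every input above $h$ is attached. Then $G\preceq G'$.*

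This removes depth, but it involves blocks of arbitrarily large sets of outputs. The next two tasks reduce these sets to pairs.

### 3.2 Task 2: Reduce a hidden mechanism to the routing of qubits

A sender who does not know which of several channels is wanted can prepare for all of them at once. The choice is then made by deciding where each qubit goes.

**Theorem 11.** *Let $\mathcal N_1,\dots,\mathcal N_N$ be channels from one register to the registers of a finite set $S$ of receivers, and let $\varepsilon>0$. There are an isometry $E$ into a finite set of qubits, and maps $\pi_1,\dots,\pi_N$ from these qubits to $S$, with the following property. For each $k$, applying $E$, delivering each qubit $i$ to $\pi_k(i)$, and letting the receivers apply suitable local channels depending on $k$ implements $\mathcal N_k$ within $\varepsilon$.*

### 3.3 Task 3: Replace an inner node by nodes with two children

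Consider one or more *senders*, each holding a register, a classical value $x$ from a finite set, and a set $S$ of at least two *receivers*. For $T\subseteq S$, a *$T$-relay* gets $x$ and one message from each sender, and sends one message to each member of $T$.

In an *$\ell$-protocol*, the senders first act separately, without knowing $x$. Then the $T$-relays with $2\le |T|\le \ell$ act separately, and finally the receivers act separately. No entanglement or randomness is shared in advance.

**Theorem 12.** *Every family of channels $\mathcal N_x$ from the senders to the receivers is approximated by 2-protocols. Hence replacing an inner node that has at least two children by one node for each pair of its children, all with its parents, gives an equivalent network.*

With one sender and three receivers, this shows that the two networks in the central question of [7] are equivalent in the sense of Definition 3.

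Several senders make the problem harder. We teleport all registers to one sender, and Theorem 11 then calls for routing controlled by the teleportation outcomes. No relay knows these outcomes. We therefore construct a switch that obeys the outcome of a Bell measurement without any relay having to learn it.

### 3.4 Task 4: Test whether two origins share a block

Let a hidden node $h$ of $G$ reach $p=\{a,b\}$. Let $r$ be a source above $h$, let $j\ne r$ be an origin above $h$, and let $z\in D(r)\setminus p$. If $j$ is a source, let $w\in D(j)\setminus\{a,b,z\}$.

Consider the following experiment. The source $r$ sends the halves of an EPR pair to $z$ and $h$. The origin $j$ sends a bit $\tau$ to $h$. If $j$ is a source, $\tau$ is uniform and is also reported by $a$, $b$ and $w$. The nodes $z$ and $h$ perform the optimal CHSH measurements, with the setting $s\in\{0,1\}$ at $z$ and with $\tau$ at $h$. Both $a$ and $b$ report the result obtained at $h$.

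Write $o_z,o_a,o_b$ for the results, and add bits modulo 2. Then

$$\sum_{s=0}^{1}\Big(\Pr[o_z=o_a\mid s,\tau=0]+\Pr[o_z=o_b+s\mid s,\tau=1]\Big)=4\cos^2\frac\pi8=2+\sqrt2. \tag{1}$$

**Theorem 13.** *Suppose that this behavior is a limit of behaviors of a network $G'$.*

*(a) If $j$ is an input, then in $G'$ either $j$ reaches $z$, or $j$ is attached to a $p$-block containing a source that reaches $z$.*

*(b) If $j$ is a source, then some $p$-block of $G'$ contains a source that reaches $z$ and a source, possibly the same, that reaches $w$.*

### 3.5 Task 5: Locate the hidden nodes of a polytree

The competing network in the next theorem need not be a polytree.

**Theorem 14.** *Let $\vec P$ be a minimal latent polytree, regarded as a network with quantum hidden nodes. Then $\vec P$ is witnessed, and the following statements hold.*

*(a) Let $G$ be a network in which the reach of each input is contained in its reach in $\vec P$, and the reach of each source is contained in that of a source of $\vec P$. If $\vec P\preceq G$, then every pair of outputs reached by an inner node of $\vec P$ is reached by an inner node of $G$.*

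*(b) Let $G$ have the same flat representation as $\vec P$. Then $G\preceq\vec P$, and $\vec P\preceq G$ holds if and only if $G^\sharp=\vec P^{\,\sharp}$. In that case there is an injective map $h\mapsto\hat h$ from the inner nodes of $\vec P$ to those of $G$ such that*

- *$\hat h$ descends from origins lying above two different parents of $h$;*
- *$\hat h$ reaches outputs lying below two different children of $h$;*
- *$\hat h$ reaches no output that $h$ does not reach.*

*In particular, $G$ then has at least as many hidden nodes as $\vec P$.*

## 4 Conclusions and Discussion

With classical hidden nodes, the behaviors of a network depend only on the reach of its origins. With quantum hidden nodes, and up to arbitrarily small error, one further piece of information suffices: which origins share a block, for each pair of outputs. In witnessed networks all of this information can be detected by experiment. No experiment can require a third hidden layer, or an inner node with three children.

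The results have limits. They compare sets of behaviors, and a particular data set need not violate any of the tests. The simulations use very large dimensions, and we do not know whether they can be made exact. Finally, the witness condition cannot simply be dropped from Theorem 9(c). If two sources both reach only the pair $p$ and there are no other origins, part (b) shows that it does not matter whether they share a block. A complete invariant for networks without witnesses remains open.

## References

[1] F. Sepehr and D. Materassi. An algorithm to learn polytree networks with hidden nodes. *NeurIPS*, 2019.

[2] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Ann. Statist.* 30, 2002.

[3] R. J. Evans. Graphs for margins of Bayesian networks. *Scand. J. Statist.* 43, 2016.

[4] M. M. Ansanelli, E. Wolfe and R. W. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686.

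[5] J. Henson, R. Lal and M. F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. *New J. Phys.* 16, 2014.

[6] E. Wolfe et al. Quantum inflation: a general approach to quantum causal compatibility. *Phys. Rev. X* 11, 2021.

[7] D. Centeno and E. Wolfe. Distinguishing quantum causal scenarios with indistinguishable classical analogs: the significance of intermediate latents. arXiv:2412.10238.

[8] K. Dolev. Constraining the doability of relativistic quantum tasks. arXiv:1909.05403.

[9] S. Ishizaka and T. Hiroshima. Asymptotic teleportation scheme as a universal programmable quantum processor. *Phys. Rev. Lett.* 101, 2008.

[10] S. Beigi and R. König. Simplified instantaneous non-local quantum computation with applications to position-based cryptography. arXiv:1101.1065.

[11] P. Hayden and A. May. Summoning information in spacetime, or where and when can a qubit be? *J. Phys. A* 49, 2016.

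[12] A. Kent. Unconstrained summoning for relativistic quantum information processing. arXiv:1806.01736.

[13] P. W. Shor. Scheme for reducing decoherence in quantum computer memory. *Phys. Rev. A* 52, 1995.

[14] R. Allerstorfer, H. Buhrman, A. May, F. Speelman and P. Verduyn Lunel. Relating non-local quantum computation to information theoretic cryptography. *Quantum* 8, 2024.

[15] S. Halevi, Y. Ishai, E. Kushilevitz and T. Rabin. Additive randomized encodings and their applications. *CRYPTO*, 2023.

[16] N. Bitansky, S. Erabelli, R. Garg and Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.

[17] B. Toner. Monogamy of non-local quantum correlations. *Proc. R. Soc. A* 465, 2009.

[18] E. Wolfe, R. W. Spekkens and T. Fritz. The inflation technique for causal inference with latent variables. *J. Causal Inference* 7, 2019.

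[19] D. Centeno et al. A missing causal principle: coordination. arXiv:2605.03132.

# Supplementary Material

All registers are embedded in finite strings of qubits. Diamond norm errors add under composition and tensor products, so any finite number of successive approximations can be made with arbitrarily small total error.

## 5.1 Task 1: Distribute a hidden node over a connected group of hidden nodes

We use port-based teleportation in the following form [10, Corollary II.2]. Two parties share $N$ maximally entangled pairs of dimension $d$. The first measures a $d$-dimensional register together with her halves and obtains an index $i$. The channel from her register to the second party's $i$th half, called a port, is within $4d^2/\sqrt N$ of the identity in diamond norm.

**Lemma 15.** *Let parties at the vertices of a tree each hold a register. Every channel from these registers to a finite set of receivers is approximated by protocols of the following kind. Neighbors share EPR pairs, each party acts locally and sends one message to each receiver, and each receiver acts locally.*

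*Proof.* We use induction on the number of parties. One party can apply the channel itself.

Otherwise choose a leaf, and first treat all other parties as one coalition. The leaf teleports its register to the coalition and keeps the Pauli correction. The coalition port-teleports everything to the leaf and sends the index to every receiver. On each port, the leaf applies the Pauli correction and then the desired channel. It sends each receiver that receiver's part of every port. The receivers keep the indicated port.

The coalition's halves of the EPR pairs can be held by the neighbor of the leaf. The coalition's action is then a channel from the registers of the remaining parties to the receivers, and the induction hypothesis applies to it. □

### 5.1.1 Proof of Theorem 10

*Proof.* Let $h'$ be a hidden child of $h$. Then $D(h')\subseteq D(h)$, so $K_h$ lies within one $D(h')$-block of $G'$. Both $K_h$ and $K_{h'}$ contain $f(r)$ for any source $r$ above $h$. Hence $K_h\subseteq K_{h'}$.

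Fix a realization of $G$. Add its hidden nodes to $G'$ as virtual nodes, with their edges to one another and to the outputs. Allow every node of $K_h$ to send a message to the virtual node $h$. The inputs needed by $h$ can be supplied from $K_h$, and those needed by an output can be forwarded within $G'$. The enlarged network thus reproduces the behavior exactly.

Eliminate the virtual nodes in topological order. When $h$ is next, all its incoming registers are held by nodes of $K_h$. Along each edge of a spanning tree of $K_h$, the parent can send halves of EPR pairs to the child. Apply Lemma 15 to the channel at $h$, with the children of $h$ as receivers.

A message for a virtual child $h'$ is allowed because $K_h\subseteq K_{h'}$. A message for an output can be forwarded within $G'$ because all nodes of $K_h$ reach $D(h)$. After the last elimination we have a realization of $G'$. □

## 5.2 Task 2: Reduce a hidden mechanism to the routing of qubits

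### 5.2.1 Proof of Theorem 11

*Proof.* For $N=1$, take a Stinespring isometry of $\mathcal N_1$ and let any receiver discard its environment.

Suppose that $E$ works for $\mathcal N_1,\dots,\mathcal N_{N-1}$. Choose a channel $\mathcal R$ with $\mathcal R(E\rho E^\dagger)=\rho$. Regard each output qubit $i$ of $E$ as a party, and apply Lemma 15 to $\mathcal N_N\circ\mathcal R$ with error $\varepsilon$.

Let $|\Omega\rangle$ be the shared state of that protocol. Dilate the action of party $i$ to an isometry $V_i$ with output registers $M_{i,a}$, $a\in S$, placing the environment in one of them. Define

$$E'|\psi\rangle=\Big(\bigotimes_i V_i\Big)\big(E|\psi\rangle\otimes|\Omega\rangle\big).$$

For $k=N$, deliver $M_{i,a}$ to $a$ and decode as in Lemma 15.

For $k<N$, deliver all the registers $M_{i,a}$, $a\in S$, to $\pi_k(i)$. This receiver inverts $V_i$, discards its part of $|\Omega\rangle$, and obtains qubit $i$ exactly. The previous decoders now apply with their previous error. □

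## 5.3 Task 3: Replace an inner node by nodes with two children

A Bell measurement has outcomes $\theta,\xi\in\mathbb F_2$, defined by $Z\otimes Z=(-1)^\theta$ and $X\otimes X=(-1)^\xi$. Its eigenvectors are

$$|\Phi_{\theta\xi}\rangle=2^{-1/2}\sum_{v\in\mathbb F_2}(-1)^{\xi v}|v+\theta,v\rangle .$$

For a finite set $I$, the *grid code* has qubits indexed by $I\times I$. It encodes $|u\rangle$ by putting every row in the uniform superposition of the strings of parity $u$.

**Lemma 16.** *(a) The encoded qubit can be recovered from any row together with any column.*

*(b) Encode two qubits and perform a Bell measurement at each position. In every possible outcome, all rows have the same sum $\theta$ of first bits, and all columns have the same sum $\xi$ of second bits. The outcome acts on the two original qubits as a scalar multiple of $\langle\Phi_{\theta\xi}|$.*

*Proof.* The product of $Z$ along any row acts as the encoded $Z$. The product of $X$ along any column acts as the encoded $X$. These are anticommuting Pauli operators, so a Clifford unitary on the union of the row and the column maps them to $Z$ and $X$ on one qubit. This proves (a).

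In (b), the outcome defines a linear functional on the two original qubits. If it is nonzero, it is an eigenvector of $Z\otimes Z$ with the sign given by each row, and of $X\otimes X$ with the sign given by each column. □

**Lemma 17.** *A 2-protocol can perform a Bell measurement on qubits held by two senders and announce the outcome to every receiver.*

*Proof.* Use the grid code with $I=S$. Send position $(a,b)$ to a pair relay containing $a$ and $b$, which measures it and tells its two receivers. Receiver $a$ learns row $a$ and column $a$, and Lemma 16(b) applies. □

The next lemma announces certain nonlinear functions to all receivers. It leaves the remaining state at one relay, in coordinates of our choice.

**Lemma 18.** *Let $T\subseteq S$ with $|T|\ge2$, and let two senders hold registers with orthonormal bases $\mathcal A$ and $\mathcal B$. Given finitely many functions $F_j:\mathcal A\to\{0,\pm1\}$ and $H_j:\mathcal B\to\{0,\pm1\}$, put*

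$$\varphi(\alpha,\gamma)=\big(F_j(\alpha)H_j(\gamma)\big)_j .$$

*For each value $\varphi$, let $\eta_\varphi$ map some space $\mathbb F_2^d$ onto the pairs $(\alpha,\gamma)$ with that value, with all preimages of equal size. For every $\varepsilon>0$ there is a protocol, using the pair relays and the $T$-relay, that measures $\varphi$ and has the following properties.*

1. *Each outcome acts as a scalar multiple of $\sum_y(-1)^{\mu\cdot y}|y\rangle\langle\eta_\varphi(y)|$ for some $\mu\in\mathbb F_2^d$. The register $y$ is at the $T$-relay, which knows $\varphi$.*
2. *The members of $T$ learn $\varphi$ and $\mu$.*
3. *For each value of $\varphi$, all receivers learn it with probability at least $1-\varepsilon$.*

*Proof.* Choose $\delta>0$ with $\delta\le2^{-d-2}$ for all the dimensions $d$ that occur. For each $j$ use $N$ positions, and at each of them put

$$P_\alpha(A)=\frac{1+\delta F_j(\alpha)(-1)^A}{2},\qquad Q_\gamma(B)=\frac{1+\delta H_j(\gamma)(-1)^B}{2},\qquad A,B\in\mathbb F_2 .$$

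Controlled on their registers, the senders append $\sum_A\sqrt{P_\alpha(A)}\,|A,A\rangle$ and $\sum_B\sqrt{Q_\gamma(B)}\,|B,B\rangle$. One copy of $A$ and one of $B$ are measured as in Lemma 17, with public outcome $(M,m)$, where $M=A+B$. Everything else goes to the $T$-relay.

Fix $\varphi$ and $j$, and write $\eta_\varphi(y)=(\alpha_y,\gamma_y)$. For an affine function $\lambda:\mathbb F_2^d\to\mathbb F_2$ and a bit $M$, define

$$\nu(\lambda,M)=2^{-d-2}\Big[1+\delta\sum_y(-1)^{\lambda(y)}\big(F_j(\alpha_y)+(-1)^MH_j(\gamma_y)\big)+\delta^2\varphi_j(-1)^M\Big].$$

This is positive, since $2^{d+1}\delta+\delta^2<1$. The values of a uniformly random affine function at two distinct points are independent and uniform. Also, $\varphi_j=F_j(\alpha_y)H_j(\gamma_y)$ for every $y$. Therefore, for all $y$, $A$ and $B$,

$$\sum_{\lambda:\,\lambda(y)=A}\nu(\lambda,A+B)=P_{\alpha_y}(A)\,Q_{\gamma_y}(B). \tag{2}$$

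The $T$-relay measures $\varphi$ and maps $|\alpha,\gamma\rangle$ to the uniform superposition of its preimages $y$. At each position it then applies, controlled on $y$,

$$|A,B\rangle\longmapsto\sum_{\lambda:\,\lambda(y)=A}\sqrt{\frac{\nu(\lambda,A+B)}{P_{\alpha_y}(A)Q_{\gamma_y}(B)}}\;|\lambda,A+B\rangle .$$

This is an isometry by (2). The relay measures $(\lambda,M)$ at every position, and sends these results and $\varphi$ to $T$.

Given $y$, the amplitude of $(\lambda,M,m)$ at one position is

$$2^{-1/2}\sqrt{\nu(\lambda,M)}\,(-1)^{m(\lambda(y)+M)} .$$

It depends on $y$ only through a sign whose exponent is affine in $y$. Let $\mu$ be the linear part of $\sum m\lambda$, summed over all positions. This gives properties 1 and 2.

Given $\varphi$, the $N$ public signs $(-1)^M$ belonging to $j$ are independent with mean $\delta^2\varphi_j$. Taking $N$ large gives property 3. □

We now define the switch. Fix pairs of receivers $p=\{a,b\}$ and $p'=\{a',b'\}$, which may overlap. The first sender holds a qubit $e$ and finitely many data qubits, and the second holds a qubit $e'$. Each data qubit has a type, $\theta$ or $\xi$, and a trigger $\beta\in\mathbb F_2$. The *Bell switch* for $(p,p')$ is the following channel:

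- It performs a Bell measurement on $(e,e')$, and tells $\theta$ to $p$ and $\xi$ to $p'$.
- It delivers a qubit of type $\theta$ to $b$ if $\theta=\beta$, and to $a$ otherwise.
- It delivers a qubit of type $\xi$ to $b'$ if $\xi=\beta$, and to $a'$ otherwise.

**Lemma 19.** *The Bell switch is approximated by protocols using the pair relays and the $T$-relay, where $T=p'\cup\{a\}$.*

*Proof.* *Encoding.* Fix a large $n$. The senders replace the basis states $|u\rangle$ of $e$ and $|v\rangle$ of $e'$ by uniform superpositions of strings $(u_i)$ and $(v_i)$ of length $n$, with sums $u$ and $v$.

The first sender prepares two key bits for each qubit of type $\theta$, in uniform superposition. Controlled on the whole key $\kappa$, it applies the corresponding Pauli operator $W_\kappa$ to these qubits and sends them to $b$. Let $\beta_k$ be the trigger of the qubit to which the key bit $\kappa_k$ belongs. The sender also appends the uniform superposition of bits $\rho_{ik}$ satisfying

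$$\sum_{i=1}^n\rho_{ik}=\kappa_k(\beta_k+1)\quad\text{for every }k.$$

It sends the qubits of type $\xi$ to the $T$-relay.

*Announcement.* Apply Lemma 18 with $\alpha=((u_i),\kappa,\rho)$ and $\gamma=(v_i)$, using the products

$$(-1)^{u_i}(-1)^{v_i}\qquad\text{and}\qquad \mathbf 1[\rho_{ik}+\kappa_k(u_i+c)=1]\cdot\mathbf 1[v_i=c]\quad(c\in\mathbb F_2).$$

Put $\theta_i=u_i+v_i$ and $t_{ik}=\rho_{ik}+\kappa_k\theta_i$, and let $I_0=\{i:t_{ik}=0\text{ for all }k\}$. Knowing $\varphi$ is equivalent to knowing all $\theta_i$, all $t_{ik}$, and the bits $v_i$ with $i\notin I_0$. Moreover,

$$\sum_i\theta_i=\theta,\qquad \sum_i t_{ik}=\kappa_k(\theta+\beta_k+1).$$

Thus $\kappa_k$ is disclosed when $\theta=\beta_k$. Write $\kappa'$ for the other key bits. The pairs $(\alpha,\gamma)$ with a given value of $\varphi$ are freely parametrized by $\kappa'$ and $(v_i)_{i\in I_0}$.

If there are $L$ key bits, the vectors $(t_{ik})_k$ for $i<n$ are independent and uniform in $\mathbb F_2^L$. Hence $I_0$ is empty with probability at most $(1-2^{-L})^{n-1}$. In that case we take $y=\kappa'$ and declare failure.

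*Choice of coordinates.* Otherwise fix $i_0\in I_0$. Let $y$ consist of $\kappa'$, the bits $v_i$ for $i\in I_0\setminus\{i_0\}$, one bit $y_0$, and three bits $y_{q1},y_{q2},y_{q3}$ for each data qubit $q$ of type $\xi$. Define $\eta_\varphi$ by choosing $v_{i_0}$ so that

$$v=\sum_i v_i=y_0+\sum_q y_{q1}(y_{q2}+y_{q3}). \tag{3}$$

All preimages have equal size, because (3) can always be solved for $y_0$.

Write the initial state as $\sum_{\theta,\xi}|\Phi_{\theta\xi}\rangle|\chi_{\theta\xi}\rangle$, where the second factor includes the data and any reference system. The amplitude of $|\Phi_{\theta\xi}\rangle$ carries the sign $(-1)^{\xi v}$. By Lemma 18 and (3), the remaining state is proportional to

$$Z^\mu\sum_\xi\Big(\sum_{\kappa'}|\kappa'\rangle\,W_\kappa|\chi_{\theta\xi}\rangle\Big)\otimes|+\rangle^{\otimes(|I_0|-1)}\otimes Z^\xi|+\rangle\otimes\bigotimes_q(CZ_{12}CZ_{13})^\xi|{+}{+}{+}\rangle .$$

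Here $Z^\mu$ acts on the register $y$, and $CZ$ is the controlled sign gate.

*Delivery of type $\xi$.* The relay measures $y_0$ in the $X$ basis and reports the result to $T$. Since the members of $T$ know $\mu$, they learn $\xi$.

For a qubit $q$ with trigger $\beta$, the relay applies $CZ_{12}^{\beta+1}CZ_{13}^{\beta}$ to its triple. Qubit 1 is now maximally entangled with qubit 2 if $\xi=\beta$, and with qubit 3 otherwise. The remaining qubit is in a product state.

The relay teleports $q$ through qubit 1. It sends qubit 2 to $b'$, qubit 3 to $a'$, and the teleportation outcome to both. The intended receiver knows $\mu$ and can make the correction.

*Delivery of type $\theta$.* Receiver $b$ decrypts the qubits whose keys were disclosed. The relay sends the register $\kappa'$ to $a$, who removes its part of $Z^\mu$. For a two-bit key $c$, the teleportation identity reads

$$\tfrac12\sum_c (W_c^\dagger\otimes 1)|\Phi_{00}\rangle_{12}\otimes W_c|\psi\rangle_3=|\psi\rangle_1|\Phi_{00}\rangle_{23}.$$

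So $a$ recovers each remaining qubit from its key register alone, by applying the unitary $|c\rangle\mapsto(W_c^\dagger\otimes1)|\Phi_{00}\rangle$.

*Error.* Suppose that $I_0\ne\emptyset$ and that $b$ identifies $\varphi$. Then the outcome acts as a scalar multiple of the Kraus operator of the Bell switch for $(\theta,\xi)$. For each $(\theta,\xi)$, the other outcomes have total probability at most $\varepsilon'=(1-2^{-L})^{n-1}+\varepsilon$. The error in diamond norm is thus at most $2\varepsilon'$. □

### 5.3.1 Proof of Theorem 12

*Proof.* We first implement $\mathcal N_x$ using pair relays and ideal Bell switches.

*Gathering the registers.* Choose one sender $g$. For every qubit $e'$ of another sender, $g$ prepares an EPR pair $(e,\bar e)$. A Bell measurement on $(e,e')$ would move the state of $e'$ to $\bar e$, up to a Pauli operator.

Let $k$ list $x$ and all these Bell outcomes. Let $\mathcal N'_k$ act on the register of $g$ and the qubits $\bar e$ by undoing the Pauli operators and applying $\mathcal N_x$. The sender $g$ applies the isometry $E$ given by Theorem 11 for the family $(\mathcal N'_k)$. This commutes with the Bell measurements. It remains to perform them, to tell $k$ to every receiver, and to deliver each output qubit $i$ of $E$ to $\pi_k(i)$.

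*Performing the measurements.* Encode each $e$ and $e'$ in the grid code indexed by the pairs of receivers. Feed position $(p,p')$ into a Bell switch for $(p,p')$. By Lemma 16(b), this performs the required measurements.

Define the *bits of $p$* to be the bits of $x$, the outcomes $\theta$ in row $p$ of each grid, and the outcomes $\xi$ in column $p$ of each grid. These bits determine $k$, and both members of $p$ learn them. Moreover, any one of them can decide which member of $p$ gets a qubit sent by $g$. For a bit of $x$ the $p$-relay does this directly, and for the other bits a Bell switch does.

*Routing.* A *history* is a value of $x$ together with a possible outcome of all the grids. The *view* of a receiver $a$ consists of the bits of all pairs containing $a$. Fix an output qubit $i$ of $E$, and let

$$I=\{(a,\omega):\ \omega\text{ is the view of }a\text{ in a history with }\pi_k(i)=a\}.$$

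The sender $g$ encodes qubit $i$ in the grid code over $I$. Consider the position $((a,\omega),(b,\omega'))$. If $a=b$, it is sent to $a$.

If $a\ne b$, the two views give different values of $k$, so they disagree on some bit of $\{a,b\}$. Let that bit control this position. The position goes to $a$ when the bit has its value in $\omega$, and to $b$ otherwise.

In a history where $\pi_k(i)=a$ and the view of $a$ is $\omega$, receiver $a$ gets the entire row and column indexed by $(a,\omega)$. It recovers qubit $i$ by Lemma 16(a).

*Removing the switches.* There are finitely many switches, each with finitely many data qubits, and they act on disjoint registers. Replace them using Lemma 19, labeling $p$ so that $a\in p'$ whenever $p$ and $p'$ intersect. The result is a 3-protocol.

If $|S|\le3$, any two pairs intersect. Then $T=p'$ in every switch, and the result is a 2-protocol. This proves the first statement for $|S|\le3$.

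For larger $S$, each relay with three receivers applies a family of channels from the senders to those receivers. Replace it using the case just proved. This gives a 2-protocol.

For the second statement, take the hidden parents of the node as senders, its input parents as $x$, and its children as receivers. The reverse dominance holds because one node can perform the work of all the pair nodes. □

### 5.3.2 Proof of Theorem 9(a) and (b)

*Proof.* Define $G_1$ by Steps 1 and 2 of Algorithm 1, and then add a node $h^\circ$ for each hidden node $h$ of $G$. Its parents are the origins above $h$, and its children are the members of $D(h)$. The node $h^\circ$ and the sources above $h$ lie in one $D(h)$-block of $G_1$, to which the inputs above $h$ are attached. Theorem 10 gives $G\preceq G_1$.

By Theorem 12, replace each $h^\circ$ by one node for each pair $p\subseteq D(h)$. The parents of that node are origins of the $p$-block $K$ of $G$ containing $h$, so $h_{p,K}$ can do its work. Hence $G\preceq G^\sharp$.

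Under the assumptions of (b), Theorem 10 gives $G^\sharp\preceq G'$. Its hypothesis holds for the sources of $G^\sharp$ because they have no parents, and for the nodes $h_{p,K}$ by the assumption on blocks. This proves (b). Taking $G'=G$ and $f$ the identity gives $G^\sharp\preceq G$, which proves (a). □

## 5.4 Task 4: Test whether two origins share a block

For fixed inputs, a realization can be *purified* without changing its statistics. In the purified realization, sources emit pure states, inner nodes apply unitaries, and outputs perform projective measurements with private ancillas. To achieve this, send the ancilla of each inner node from a source above it, and forward every discarded system to an output below the discarding node.

The following lemma is closely related to the coordination principle of [19].

**Lemma 20.** *In a purified realization, let the members of a set $U$ of at least two outputs report bits. Suppose that their joint law is within $\varepsilon$ of that of a common uniform bit. Let $J$ be the set of sources reaching $U$, and fix $w\in U$.*

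*For small $\varepsilon$, the set $J$ is nonempty. Moreover, there are joint states $\psi^0,\psi^1$ of $J$ with the following property. Whatever the settings outside $U$, the law of the other outputs given that $w$ reports $\tau$ is within $O(\sqrt\varepsilon)$ of their law when $J$ emits $\psi^\tau$. The constants depend only on $|U|$.*

*Proof.* Treat private ancillas as sources, and let $\Psi$ be the product of all source states. For $o\in U$, let $R_o^\tau$ be the projector for "$o$ reports $\tau$", conjugated back through the circuit. It acts only on the sources reaching $o$.

Let $\Pi_o$ project all sources not reaching $o$ onto their initial states. Then $\Pi_oR_o^\tau\Psi=R_o^\tau\Psi$. Also, $\|(R_o^\tau-R_w^\tau)\Psi\|^2$ is the probability that $o$ and $w$ disagree, which is $O(\varepsilon)$.

The projectors $\Pi_o$ commute, and their product $\Pi$ projects all sources outside $J$ onto their initial states. Therefore

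$$\|(1-\Pi)R_w^\tau\Psi\|\le\sum_{o\in U}\|(1-\Pi_o)R_w^\tau\Psi\|=O(\sqrt\varepsilon).$$

The distance from $R_w^\tau\Psi$ to the line through $\Psi$ is $\frac12+O(\varepsilon)$, so $J\neq\emptyset$. After normalization, $R_w^\tau\Psi$ is within $O(\sqrt\varepsilon)$ of a vector $\psi^\tau\otimes\Psi_{J^c}$. Finally, $R_w^\tau$ commutes with the measurements at the other outputs, so this normalized vector produces their conditional law. □

### 5.4.1 Proof of Theorem 13

*Proof.* Suppose that the conclusion fails, and take a realization of $G'$ within $\varepsilon$ of the test behavior.

In case (a), let $K$ be the union of the $p$-blocks to which $j$ is attached. Let $N$ consist of the hidden nodes and outputs below $K$ or $j$. "Running with $\tau$" means setting $j=\tau$.

In case (b), purify the realization and apply Lemma 20 with $U=\{a,b,w\}$. Let $K$ be the union of the $p$-blocks meeting $J$, and let $N$ consist of the nodes below $K$. "Running with $\tau$" means that $J$ emits $\psi^\tau$.

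In both cases three facts hold:

- The output $z$ is not in $N$. This follows from the failure of the conclusion, since every node of $K$ is below a source of $K$.
- Every hidden parent of a node of $K$ lies in $K$.
- A node of $N\setminus K$ reaches at most one of $a$ and $b$. Otherwise all hidden nodes on a directed path to it from $K$, or from the input $j$, would reach $p$ and would lie in $K$.

Build a new circuit as follows. Run the nodes outside $N$ once. Run with $\tau=0$ a copy of the nodes of $N$ that are above $a$. Run with $\tau=1$ a separate copy of the nodes of $N$ that are above $b$. Discard unused wires.

By the last two facts, each quantum wire entering $N$ is needed by at most one of the copies. The circuit is therefore valid. Its law of $(o_z,o_a)$ is that of running with $\tau=0$, and its law of $(o_z,o_b)$ is that of running with $\tau=1$. Its law of $(o_a,o_b)$ does not depend on the setting $s$ at $z$. Now

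$$\mathbf 1[o_z=o_a]+\mathbf 1[o_z=o_b+s]\le1+\mathbf 1[o_a+o_b=s].$$

Taking expectations and summing over $s$ bounds the left side of (1) by $3+O(\sqrt\varepsilon)$. Since $2+\sqrt2>3$, this is a contradiction for small $\varepsilon$. □

### 5.4.2 Proof of Theorem 9(c)

*Proof.* Networks with the same projection are equivalent by part (a). Conversely, let $G$ and $G'$ be witnessed and equivalent.

An output can report an input that reaches it, and its law cannot depend on any other input. So each input has the same reach in both networks.

A source can give a common uniform bit to its whole reach. By Lemma 20, the reach of each source of either network is contained in the reach of a source of the other. In a witnessed network, the reach of one source is never contained in that of another. Hence the two networks have the same sets of source reaches, and we identify their sources accordingly.

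Let $K$ be a $p$-block of $G$. We claim that its origins belong to one $p$-block of $G'$. Adjacent nodes of $K$ have a source above them in common. It therefore suffices to consider a source $r$ and another origin $j$ above the same node $h\in K$. Let $z$ be a witness for $(r,p)$ in $G'$.

Suppose that $j$ is an input. If it reaches $z$, it is a parent of $r$ in $G'$, and we are done. Otherwise $z\notin p$. Theorem 13(a) then attaches $j$ to a $p$-block containing a source that reaches $z$, and this source must be $r$.

Suppose that $j$ is a source, and let $w$ be a witness for $(j,p)$ in $G'$. Then $j$ does not reach $z$ and $r$ does not reach $w$. So $z$ and $w$ are distinct and lie outside $p$. The two sources given by Theorem 13(b) must be $r$ and $j$.

This proves the claim, and the same argument applies with $G$ and $G'$ exchanged. Every block contains a source, and a source lies in at most one $p$-block. The blocks of the two networks thus have the same sets of origins, and the projections coincide. □

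## 5.5 Task 5: Locate the hidden nodes of a polytree

### 5.5.1 Proof of Theorem 14

*Proof.* After splitting, any two nodes of $\vec P$ are joined by at most one path.

Let $r$ be a source and $p=\{a,b\}\subseteq D(r)$. Since $r$ has at least two children, there is an output $z$ below a child of $r$ that is not above $a$. The path from $a$ to $z$ has $r$ at its top. Every origin reaching both is therefore above $r$, and so is $r$ or a parent of $r$. Hence $\vec P$ is witnessed.

(a) Let an inner node $h$ reach $p$. By minimality, $h$ has at least two parents. Choose a source $r$ above a hidden parent, and an origin $j$ above a different parent. Choose an output $z$ below a child of $r$ that is not above $h$. If $j$ is a source, choose $w$ in the same way for $j$.

The path from $z$ to $j$, and to $w$ when it is defined, has a collider at $h$. So $j$ does not reach $z$, and no source reaches both $z$ and $w$. By the assumptions on reach, in $G$ the input $j$ does not reach $z$ in the first case, and no source reaches both $z$ and $w$ in the second.

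If no inner node of $G$ reached $p$, every $p$-block of $G$ would be a single source. This would contradict Theorem 13.

(b) If some hidden node of $\vec P$ reaches a pair $p$, the nodes reaching $p$ are exactly those above the top of the path joining its members. So $\vec P$ has a single $p$-block, and every origin reaching $p$ is one of its origins. Theorem 9(b) gives $G\preceq\vec P$. Since $G$ is also witnessed, Theorem 9(c) gives the stated criterion for $\vec P\preceq G$.

Assume that the criterion holds. For an inner node $h$ of $\vec P$, choose a pair $p_h$ of outputs below two different children of $h$. The origins reaching $p_h$ are those above $h$. Color each of them by the parent of $h$ that it lies above. At least two colors occur, and all these origins belong to one $p_h$-block $K$ of $G$.

Suppose that each node of $K$ had origins of only one color above it. Adjacent nodes would then have the same color, and so would all origins of $K$. This is impossible, so some $\hat h\in K$ is below origins of two colors. The node $\hat h$ is inner, because a source and its input parents have the same color.

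In $\vec P$, the outputs reached by both of two differently colored origins are exactly those in $D(h)$. Origins have the same reach in $G$, so

$$p_h\subseteq D(\hat h)\subseteq D(h).$$

Finally, suppose that $\hat h=\hat g$ for inner nodes $h$ and $g$ of $\vec P$. Then $g$ reaches $p_h$, so $g$ is above $h$. By symmetry $h$ is above $g$, and hence $h=g$. □
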